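# A short proof of the Wu–Yao bound for min-max partitioning with matroid constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a matroid of rank $r$ with positive element weights can be partitioned into $m\ge2$ nonempty independent sets, and that the heaviest set is to be as light as possible. Wu and Yao proved that their algorithm for this problem has worst ratio at most $\max\{2-1/m,\ rm/(r+m-1),\ m/2\}$. We prove this theorem from a single loop invariant, with no case analysis. The proof applies whichever feasible partition the exchange phase starts from. For the starting partition used by Wu and Yao, a supplementary argument improves the bound to $rm/(r+m-1)$.

**Key words:** Matroid partition, Exchange algorithm, Worst ratio

## INTRODUCTION

Many problems in scheduling ask for a partition of a finite set $E$ into subsets of nearly equal weight. Let $w$ be a positive weight function on $E$, and write $w(I)=\sum_{e\in I}w(e)$. In the min-max version, the value of a partition $P=\{I_1,I_2,\dots,I_m\}$ is

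$$F(P)=\max\{w(I_i): i=1,2,\dots,m\}. \tag{1}$$

Graham (1969) studied the minimization of $F$ without constraints, and Babel *et al*. (1998) studied it under a cardinality constraint. Requiring each subset to be independent in a given matroid covers both settings. The resulting problem, denoted MMP, is NP-hard. Other objectives under matroid constraints were treated by Kawase *et al*. (2017).

Wu and Yao (2008) proposed 'Algorithm A' for MMP. It builds a partition by a version of the algorithm of Edmonds (1965) and then improves it by exchanges. Their main theorem bounds its worst ratio. To prove it, they follow the heaviest and lightest subsets through the last exchange, deduce that the output satisfies one of three inequalities, and estimate the ratio separately for each. They obtain termination from a decreasing sequence of index sets. We know of no other earlier proof.

Recently Bérczi *et al*. (2026) achieved the better ratio $2-1/m$ for MMP with a different algorithm, based on an exchange theorem of Akrami *et al*. (2025). Their result gives no bound for Algorithm A, and we do not use it.

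Our proof does not classify the possible outputs. It shows that a subset which stays above the claimed bound prevents the algorithm from ever stopping. This one observation replaces the three-way lemma and the three estimates. The elementary ingredients are not new. As in Graham (1969) and Wu and Yao (2008), the optimum is bounded below by the largest element weight and by the average subset weight. Comparing an independent set with $r$ times its heaviest element is also taken from Wu and Yao.

Section 2 recalls the problem and the algorithm, and Section 3 proves the theorem. Section 4, which is not needed for that proof, removes two of the three terms from the bound.

## PROBLEM DESCRIPTION AND ALGORITHMS

Let $M$ be a matroid on $E$ with rank function $r(\cdot)$ and closure operator $\sigma$, and put $r=r(E)$. Fix an integer $m\ge2$. A partition of $E$ is *feasible* if it consists of $m$ nonempty independent sets. We assume throughout that a feasible partition exists, and we denote by $C^*$ the least value of Eq.(1) over all feasible partitions.

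Algorithm A has two phases, and $C^{\mathrm A}$ denotes the value of its output. Ties may be broken arbitrarily in both phases.

The first phase, MEPA, is Edmonds' partitioning algorithm (Edmonds, 1965; Lawler, 1976) with its free choices made according to weight. It supplies a feasible partition $P^0$. Its details (Steps 0–2) play no part in the main proof and are postponed to Section 4.

The second phase is the exchange algorithm EXA. We keep the step numbers of Wu and Yao (2008).

Step 3.0: Start from $P^0$. Let $I_\alpha$ be a heaviest subset and $I_\beta$ a lightest one. The index $\alpha$ stays fixed from now on.

Step 3.1: Let $z_\alpha$ and $z_\beta$ be heaviest elements of $I_\alpha$ and $I_\beta$. Stop unless

$$w(z_\alpha)>w(z_\beta)\quad\text{and}\quad w(I_\alpha-z_\alpha)>w(I_\beta). \tag{2}$$

Step 3.2: If $I_\beta+z_\alpha$ is independent, move $z_\alpha$ from $I_\alpha$ to $I_\beta$. Otherwise let $K$ be its unique circuit, take a lightest element $x$ of $(K-z_\alpha)\setminus\sigma(I_\alpha-z_\alpha)$, and swap $z_\alpha$ with $x$.

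Step 3.3: Stop if $I_\alpha$ is no longer a heaviest subset, or if $I_\beta$ is still a lightest one. Otherwise let $I_\beta$ be a lightest subset of the new partition and return to Step 3.1.

We first check that EXA is well defined. The argument for the existence of $x$ is that of Wu and Yao.

**Remark 1** Step 3.2 preserves feasibility, does not increase $F$, and is executed at most $m-1$ times.

**Proof** If the circuit $K$ arises, then $z_\alpha$ lies in $\sigma(K-z_\alpha)$ but not in $\sigma(I_\alpha-z_\alpha)$, so $x$ exists. By its choice, $I_\alpha-z_\alpha+x$ and $I_\beta+z_\alpha-x$ are independent. By Eq.(2), no subset becomes empty.

An element $x$ entering $I_\alpha$ has $w(x)\le w(z_\beta)<w(z_\alpha)$, so neither the weight of $I_\alpha$ nor its largest element weight increases. The new weight of $I_\beta$ is at most $w(I_\beta)+w(z_\alpha)$, which by Eq.(2) is below the old weight of $I_\alpha$. Thus $F$ does not increase.

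Finally, a subset that has received $z_\alpha$ holds an element at least as heavy as every later element of $I_\alpha$. If it is chosen as $I_\beta$ again, Step 3.1 stops. Hence each of the $m-1$ subsets other than $I_\alpha$ takes part in at most one exchange. ∎

## ESTIMATION OF THE WORST RATIO

Taking $P^0$ from MEPA in the following statement gives Theorem 1 of Wu and Yao (2008).

**Theorem 1** Started from any feasible partition $P^0$, EXA returns a feasible partition of value at most $RC^*$, where

$$R=\max\left\{2-\frac1m,\ \frac{rm}{r+m-1},\ \frac m2\right\}. \tag{3}$$

In particular, $C^{\mathrm A}/C^*\le R$.

**Proof** Scale the weights so that $C^*=1$. Then $w(E)\le m$, and every element weighs at most 1. Put $\delta=(m-R)/(m-1)$. The three lower bounds on $R$ in Eq.(3) rearrange, in order, to

$$\delta\le R-1,\qquad \delta\le R/r,\qquad m-R\le R.$$

Call a subset *overloaded* if it weighs more than $R$, and suppose that the output has an overloaded subset. Since $F$ never increases, every partition in the run has one. The other $m-1$ subsets of such a partition together weigh less than $m-R$. So, throughout the run, *exactly one subset is overloaded, and a lightest subset weighs less than $\delta$*.

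Suppose that Step 3.1 is entered with $I_\alpha$ overloaded, as it is the first time. Since $|I_\alpha|\le r$ and $w(z_\alpha)\le1$,

$$w(z_\alpha)>R/r\ge\delta,\qquad w(I_\alpha-z_\alpha)>R-1\ge\delta.$$

As $w(z_\beta)\le w(I_\beta)<\delta$, Eq.(2) holds and Step 3.2 is executed. Afterwards $I_\beta$ contains $z_\alpha$ and has gained nothing else, so its new weight satisfies

$$\delta<w(I_\beta)<\delta+1\le R.$$

Thus $I_\beta$ is neither lightest nor overloaded. No third subset has changed, so the overloaded subset is still $I_\alpha$, which is therefore still the heaviest. Hence Step 3.3 does not stop, and Step 3.1 is entered again with $I_\alpha$ overloaded.

It follows that EXA never stops, contrary to Remark 1. ∎

The bound can be approached when the starting partition is arbitrary.

**Example 1** Let $r\ge2$ and $m=2r$, so that $R=m/2$. Take the uniform matroid of rank $r$ on $m$ elements of weight 1 and $m-2$ elements of weight $\varepsilon<1$. Let $P^0$ consist of two subsets of $r$ unit elements each, together with $m-2$ singletons. EXA stops after one exchange, with value $r=m/2$, whereas $C^*\le1+\varepsilon$. The ratio tends to $R$ as $\varepsilon\to0$.

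## A SHARPER ESTIMATION FOR ALGORITHM A

MEPA never produces the starting partition of Example 1. To make use of this, we now recall its steps.

Step 0: Begin with $m$ empty subsets, and let $U=E$ be the set of unassigned elements.

Step 1: Put $S_0=E$. For $j=1,2,\dots$, let $I_{l(j)}$ be a lightest subset among those with $|I_i\cap S_{j-1}|<r(S_{j-1})$, reporting infeasibility if there is none, and put $S_j=S_{j-1}\cap\sigma(I_{l(j)}\cap S_{j-1})$. At the first $j$ with $U\not\subseteq S_j$, take a heaviest element $e$ of $U\setminus S_j$ out of $U$.

Step 2: Insert $e$ into $I_{l(j)}$. If this creates a circuit $K$, remove from $I_{l(j)}$ a lightest element $e'$ of $K\setminus S_{j-1}$, and repeat Step 2 with $e'$ and $j-1$ in place of $e$ and $j$. Otherwise return to Step 1, or output the partition if $U$ is empty.

The next property was observed by Wu and Yao (2008), although it does not enter their ratio estimates. We include a proof that allows for ties.

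**Lemma 1** Let $P^0$ be a partition returned by MEPA, and choose a heaviest element $z_i$ in each of its subsets. Then $w(b)\le w(z_i)$ for every $i$ and every $b\notin\{z_1,\dots,z_m\}$.

**Proof** A feasible instance has no loops. So while some subset is empty, Step 1 selects an empty subset and gives $S_1=\varnothing$. MEPA therefore begins by placing $m$ heaviest elements of $E$ in different subsets.

Each $S_{j-1}$ is closed, and a circuit cannot have exactly one element outside a closed set. Hence, whenever Step 2 removes $e'$ from a subset, another element of $K\setminus S_{j-1}$ remains there, and it is at least as heavy. The largest element weight in a subset thus never decreases. Consequently $\{z_1,\dots,z_m\}$ has maximum weight among the $m$-element subsets of $E$, which gives the claim. ∎

**Theorem 2** When EXA starts from a partition $P^0$ returned by MEPA,

$$\frac{C^{\mathrm A}}{C^*}\le\frac{rm}{r+m-1}. \tag{4}$$

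**Proof** Let $C^*=1$, and denote the right side of Eq.(4) by $\rho$.

Suppose that $r<m$. For any $b$ as in Lemma 1, two of the $m+1$ elements $b,z_1,\dots,z_m$ share a subset of an optimal partition, so $w(b)\le1/2$. Hence

$$C^{\mathrm A}\le F(P^0)\le1+\frac{r-1}{2}=\rho-\frac{(r-1)(m-r-1)}{2(r+m-1)}\le\rho.$$

Suppose that $r\ge m$ and $r\ge3$. The first condition gives $\rho\ge m/2$, and the second gives $\rho\ge3m/(m+2)\ge2-1/m$. So $R=\rho$, and Theorem 1 applies.

There remains $r=m=2$, where $|E|\le4$ and $\rho=4/3$. Suppose that a subset of $P^0$ weighs more than $4/3$. It has the form $\{a,b\}$ with $w(a)\ge w(b)$. Let $c$ be a heaviest element of the other subset, which weighs less than $2/3$. By Lemma 1,

$$w(a)>2/3>w(c)\ge w(b).$$

An optimal partition must separate $a$ from both $b$ and $c$, so it consists of $\{b,c\}$ and its complement. In particular, these two sets are independent. If there is a fourth element $d$, then $w(a)+w(d)\le1$, so $w(d)<w(b)$. MEPA therefore puts $a$ in one subset, then $b$ and $c$ in the other, and finally $d$, if present, with $a$. This contradicts $\{a,b\}\in P^0$. Hence $C^{\mathrm A}\le F(P^0)\le4/3$. ∎

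## CONCLUSION

The bound of Wu and Yao follows from one invariant of the exchange phase, and it holds for every feasible starting partition. With the starting partition supplied by MEPA, the middle term $rm/(r+m-1)$ alone bounds the worst ratio.

We have not determined the exact worst ratio of Algorithm A for given $r$ and $m$, and we leave this question open.

## References

Akrami, H., Liu, S., Raj, R., Végh, L.A., 2025. Matroids are equitable. Preprint.

Babel, L., Kellerer, H., Kotov, V., 1998. The *k*-partitioning problem. *Math. Methods Oper. Res.*, **47**(1):59-82. [doi:10.1007/BF01193837]

Bérczi, K., Liu, S., Reis, V., Tarnawski, J., 2026. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983.

Edmonds, J., 1965. Minimum partition of a matroid into independent subsets. *J. Res. NBS*, **69B**:67-72.

Graham, R.L., 1969. Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.*, **17**(2):416-429. [doi:10.1137/0117039]

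Kawase, Y., Kimura, K., Makino, K., Sumita, H., 2017. Optimal matroid partitioning problems. arXiv:1710.00950.

Lawler, E.L., 1976. Combinatorial Optimization: Networks and Matroids. Holt, Rinehart and Winston.

Wu, B., Yao, E.Y., 2008. Min-max partitioning problem with matroid constraint. *J. Zhejiang Univ. Sci. A*. [doi:10.1631/jzus.A071606]
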